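\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newcommand{\fedor}{FEDoR\xspace}
\newcommand{\E}{\mathrm{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\date{}

\begin{document}

\begin{flushleft}
{\Large\bf A Short Proof of Truthfulness for Fair Distribution of Resources without Payments}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
We give a short proof of the theorem of Christoforou, Fern\'andez Anta and Santos that their mechanism \fedor is truthful. The mechanism distributes $k$ goods of nonnegative weight among $n>k$ players according to the ranking of their reports, and uses a statistical test in place of payments. We work in the model of the original analysis: types are independent and uniform, the test is perfect, and rejected reports are replaced by independent uniform values. The theorem says that honesty maximizes a player's expected utility, whatever strategies the others follow. Our proof compares a rectangle with the area under a nondecreasing function, as in Myerson's analysis of auctions, and takes one expectation. It needs no lemmas, no welfare comparison and no rearrangement or duality theorem. It also gives the exact cost of any dishonest strategy.

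\section*{Introduction}

When goods go to the players who claim to value them most, and nobody pays, every player is tempted to exaggerate. The mechanism for Fair and Efficient Distribution of Resources (\fedor)~\cite{fedor} answers this by watching the reports over many rounds. Valuations are normalized to be uniform on $[0,1]$, and a player whose reports are not uniform has them replaced by random values.

Such a test cannot detect every lie. A player may shuffle her valuations in any way that preserves their distribution. The main theorem of~\cite{fedor} (Theorem~2 there) states that, with a perfect test, no strategy does better in expectation than honesty, whether it is detected or not. The purpose of this paper is to prove that theorem in a few lines.

\paragraph{Motivating example}
Take two players and one good of weight $1$. A player with valuation $\theta$ submits a report $v$, and both are uniform. Against an independent uniform rival she wins with probability $v$, so her expected utility is
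\[
\E[\theta v]=\tfrac12\E[\theta^2]+\tfrac12\E[v^2]-\tfrac12\E[(\theta-v)^2]
=\tfrac13-\tfrac12\E[(\theta-v)^2].
\]
The test fixes every term but the last, and honesty makes the last term vanish. The quantity $\frac12(\theta-v)^2$ is the area of a triangle bounded by the graph of her winning probability. With more players and more goods the graph is curved, but the argument only needs it to be nondecreasing.

\paragraph{Previous and Related Work}
Jackson and Sonnenschein~\cite{js} showed how to replace payments by linking many decisions and constraining the distribution of each player's reports. Santos et al.~\cite{qpq} applied this idea to the assignment of tasks, and \fedor extends their mechanism to several goods of different weights.

Christoforou et al.~\cite{fedor} derive truthfulness from social efficiency in four steps. They show that sorting maximizes welfare, and extend this to strategic reports by composing a mechanism with the strategies. They then use a $2n$-fold integral to show that a player's utility is unaffected by the strategies of the others. Finally, they conclude that a profitable lie would raise welfare above its maximum. This is the only earlier proof of the full theorem that we know. Our proof looks at the utility of one player only, and never considers welfare.

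Several later works prove related statements. Yin et al.~\cite[Lemma~4]{yaz} bound the gain of a player whose reports have nearly the right distribution, for one good per round and honest rivals. Halpern et al.~\cite{hpz} prove Bayesian truthfulness of a mechanism in which players rank finitely many items, by matching larger values with larger winning probabilities. The continuous form of that step is the rearrangement inequality~\cite[Chapter~X]{hlp}, from which the theorem can also be deduced. Lin and Liu~\cite{ll} characterize, in a finite model of persuasion, when no distribution-preserving deviation is profitable, using cyclical monotonicity and Kantorovich duality. Deducing the theorem from rearrangement or duality leaves the work in the quoted result. We use neither.

The two ideas that we do use are known. Inequality~\eqref{eq:key} below is the one by which Myerson~\cite{myerson} shows that a monotone allocation rule is truthful under suitable payments. The second idea is that a constraint on the distribution of reports can do the work of payments, because it fixes the mean of every function of the report. For this connection see Matsushima et al.~\cite{mmy}, Rahman~\cite{rahman}, and Ball and Kattwinkel~\cite{bk}. Our contribution is to observe that these two elementary steps make up a complete proof for \fedor, with no need to construct payments or to characterize implementable rules.

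\paragraph{Contributions}
All results assume independent uniform types, nonnegative weights, a perfect test and independent replacement values.
\begin{itemize}
\item We prove \emph{truthfulness} (Theorem~\ref{th:truth}) from one pointwise inequality. The proof covers all $n>k\geq1$ and arbitrary randomized strategies, for the player and for her rivals.
\item For completeness, we include the standard arguments for \emph{social efficiency} and \emph{fairness} (Theorems~\ref{th:eff} and~\ref{th:fair}). The proof of truthfulness uses neither.
\item We read off the exact cost of lying, and show that honesty is the only optimal strategy, up to events of probability zero, if some weight is positive (Theorem~\ref{th:cost}). This includes uniform reports correlated with the true type, a case that the utility formulas of~\cite{fedor} leave to experiments.
\end{itemize}

Section Analysis contains the model, the mechanism and the proofs. Section Discussion examines the assumptions.

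\section*{Analysis}

\subsection*{Model}

We recall the setting of~\cite{fedor}. As in that paper, repetition enters only through the test, so it suffices to describe one round.

\begin{defn}[Setting]
There is a set $N=\{1,\dots,n\}$ of risk-neutral players, and there are $k$ indivisible goods, $1\leq k<n$.
\begin{enumerate}
\item The goods have weights $w_1\geq\dots\geq w_k\geq0$. We put $w_j=0$ for $j>k$.
\item Player $i$ privately observes a type $\theta_i$. The types are independent and uniform on $[0,1]$.
\item An outcome is a list $d=(d_1,\dots,d_k)$ of distinct players. Player $i$ has utility $\theta_iw_j$ if $d_j=i$, and utility $0$ if she is not on the list.
\end{enumerate}
\end{defn}

Nonnegativity of the weights is implicit in~\cite{fedor}, where they are the relative values of the goods.

A \emph{strategy} $\sigma_i$ is a conditional distribution for the report $\hat\theta_i\in[0,1]$ given $\theta_i$. It need not have a density. Players randomize independently. Player $i$ is \emph{honest} if $\hat\theta_i=\theta_i$ with probability one. A \emph{decision function} maps the vector of reports to a distribution over outcomes, and the \emph{social utility} is the sum of the players' utilities.

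\subsection*{The \fedor Mechanism}

The goodness of fit test is perfect: player $i$ passes if and only if her strategy makes $\hat\theta_i$ uniform on $[0,1]$. Her \emph{score} is
\[
v_i=\begin{cases}\hat\theta_i&\text{if she passes,}\\ \xi_i&\text{otherwise,}\end{cases}
\]
where $\xi_1,\dots,\xi_n$ are uniform on $[0,1]$, independent of one another and of all types and reports. For $j=1,\dots,k$, good $j$ goes to the player with the $j$th largest score. Ties have probability zero, and may be broken by index.

By construction, the following hold for every strategy profile.
\begin{itemize}
\item[(a)] Each $v_i$ is uniform on $[0,1]$, and $v_i=\theta_i$ if $i$ is honest.
\item[(b)] The $n$ pairs $(\theta_i,v_i)$ are independent.
\end{itemize}

To avoid a central authority, Christoforou et al.\ generate $\xi_i$ pseudorandomly from the other reports. Their analysis treats it as an independent draw, and takes (a) and (b) as its starting point (see the proof of their Lemma~2). We make the same idealization. Section Discussion shows that the theorem can fail without it.

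\subsection*{Formal Analysis}

We treat the three properties in the order of~\cite{fedor}, with the same theorem numbers. Each of the three proofs can be read on its own. We write $\E[\hat U_i\mid\sigma]$ for the expected utility of player $i$ under \fedor when the strategy profile is $\sigma=(\sigma_1,\dots,\sigma_n)$.

\begin{theorem}[Social efficiency]\label{th:eff}
No decision function, under any strategy profile, has a larger expected social utility than \fedor has with honest players.
\end{theorem}

\begin{proof}
Fix the types. The social utility of an outcome $d$ is
\[
\sum_{j=1}^k w_j\theta_{d_j}=\sum_{j=1}^k(w_j-w_{j+1})(\theta_{d_1}+\dots+\theta_{d_j}).
\]
Listing the $k$ largest types in decreasing order maximizes every term on the right, and this is the outcome of \fedor with honest players. Now take expectations.
\end{proof}

We come to the main result.

\begin{theorem}[Truthfulness]\label{th:truth}
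For every player $i$ and every strategy profile $\sigma$,
\[
\E[\hat U_i\mid\sigma]\leq\E[\hat U_i\mid\sigma_{-i};\ i\ \mathrm{honest}].
\]
\end{theorem}

\begin{proof}
Let $q(x)$ be the expected weight won by a score $x$ against $n-1$ independent uniform scores, and let $Q(x)=\int_0^xq(s)\,ds$. By (a) and (b), player $i$ obtains $\E[\theta_iq(v_i)]$ under $\sigma$, and $\E[\theta_iq(\theta_i)]$ if she is honest instead.

A higher score never wins a smaller weight, so $q$ is nondecreasing. Hence, whichever of $\theta_i$ and $v_i$ is larger,
\begin{equation}\label{eq:key}
(\theta_i-v_i)\,q(v_i)\;\leq\;\int_{v_i}^{\theta_i}q(s)\,ds\;=\;Q(\theta_i)-Q(v_i).
\end{equation}
Since $\theta_i$ and $v_i$ have the same distribution, the right side has mean zero, and
\[
\E[\theta_iq(v_i)]\;\leq\;\E[v_iq(v_i)]\;=\;\E[\theta_iq(\theta_i)].\qedhere
\]
\end{proof}

The third property is a consequence of symmetry.

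\begin{theorem}[Fairness]\label{th:fair}
Under every strategy profile, each player receives each good with probability $1/n$.
\end{theorem}

\begin{proof}
By (a) and (b) the scores are independent and uniform. They are therefore distinct almost surely, and all $n!$ rankings are equally likely.
\end{proof}

Lastly, the slack in~\eqref{eq:key} measures what a dishonest player loses. We keep the functions $q$ and $Q$ from the proof of Theorem~\ref{th:truth}.

\begin{theorem}[Cost of lying]\label{th:cost}
For every player $i$ and every strategy profile $\sigma$,
\begin{equation}\label{eq:cost}
\E[\hat U_i\mid\sigma_{-i};\ i\ \mathrm{honest}]-\E[\hat U_i\mid\sigma]
=\E\left[\int_{v_i}^{\theta_i}\bigl(q(s)-q(v_i)\bigr)\,ds\right].
\end{equation}
If $w_1>0$, this loss is positive unless $i$ is honest.
\end{theorem}

\begin{proof}
The integral equals $Q(\theta_i)-Q(v_i)+v_iq(v_i)-\theta_iq(v_i)$. By (a), its mean is $\E[\theta_iq(\theta_i)]-\E[\theta_iq(v_i)]$, which proves~\eqref{eq:cost}.

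A score wins good $j$ when exactly $j-1$ rival scores exceed it, so
\[
q(x)=\sum_{j=1}^k w_j\binom{n-1}{j-1}(1-x)^{j-1}x^{n-j}.
\]
This polynomial is nondecreasing on $[0,1]$, with $q(0)=0$ and $q(1)=w_1$. If $w_1>0$, it is constant on no interval, and so it is strictly increasing on $[0,1]$. The integral in~\eqref{eq:cost} is then positive whenever $v_i\neq\theta_i$. Thus a loss of zero forces $v_i=\theta_i$ almost surely. Since $\xi_i\neq\theta_i$ almost surely, the player must pass the test, and then $\hat\theta_i=v_i=\theta_i$ almost surely.
\end{proof}

\section*{Discussion}

The proof of Theorem~\ref{th:truth} uses little about \fedor. It needs a player's score to be distributed like her type, and her weight to be nondecreasing in her score. It also needs the rival scores to be independent of her type and score, with a distribution that her strategy does not affect. That distribution is otherwise arbitrary: one simply defines $q$ with respect to it. In particular, the rivals may correlate their reports with one another, and the allocation rule need not be efficient.

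Independence from the rival scores cannot be dropped. If a replacement value is only required to be a uniformly distributed function of the other reports, truthfulness can fail. Let $n=2$, $k=1$ and $w_1=1$, and suppose that player~2 fails the test. Define her replacement value to be $\hat\theta_1+\frac14$ when $\hat\theta_1$ is in the first or third quarter of $[0,1]$, and $\hat\theta_1-\frac14$ otherwise. If $\hat\theta_1$ is uniform, then so is this value, and player~1 wins exactly when her report is in the second or fourth quarter. Honesty earns her $\frac14(\frac38+\frac78)=\frac5{16}$. If she exchanges the second and third quarters by translation, she still passes the test, wins exactly when her type is in the upper half of $[0,1]$, and earns $\frac6{16}$.

Finally, like the original theorem, Theorem~\ref{th:truth} compares strategies in expectation over the player's type, and assumes a perfect test. We make no claim about tests based on a finite history, which are studied by simulation in~\cite{fedor}.

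\end{document}
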